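# Certifying Reachable Sets of Unknown Lipschitz Systems from Input-Output Data: The Cost of One Spare State

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven reachability analysis of Lipschitz systems relies on the covering radius of the sampled states, which cannot be read from the data when part of the state is unmeasured. We ask whether input-output data can replace this knowledge, and at what cost. We assume known Lipschitz and state bounds, experiments that restart from a common state, and experimental inputs that range over a larger box than the operating inputs. For a plant that starts at an equilibrium, we give a test on noisy outputs which, when passed, certifies a covering radius along all operating trajectories. We then consider a plant of order $n$ with $m$ inputs whose linearizations along trajectories are controllable and observable. Under mild nondegeneracy conditions, we determine how many noise-free samples guarantee one-step output reachable sets of small radius $\epsilon$ after a fixed start-up time. If the known bound on the state dimension equals $n$, the number is $\Theta(\epsilon^{-(n+m)})$. If the bound is too large, even by one, the number depends on the Lipschitz bound $\lambda$ of the unmeasured coordinates in the infinity norm. Its logarithm is asymptotic to $m\log^2(1/\epsilon)/(2\log(1/\lambda))$ for $\lambda<1$, and no finite data set suffices for $\lambda\ge1$.

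## 1. Introduction

Robust predictive control enforces constraints through sets that are guaranteed to contain the future outputs of the plant. Without a model, these sets must come from data. For linear systems, it is well understood what the data must provide. The fundamental lemma [3] needs only an upper bound on the state dimension, and [4] gives necessary and sufficient conditions in the informativity framework of [5]. A loose bound is cheap in that setting, because the required experiment length grows linearly with it.

For Lipschitz nonlinear systems, Alanwar et al. [2] enlarge a fitted model by its sampled residuals and by a margin proportional to the covering radius $\delta$ of the sampled state-input pairs. Farjadnia et al. [1] carry this construction over to predictive control with possibly fewer outputs than states. Their algorithm is given the state dimension, a state bound, Lipschitz constants, and $\delta$. The first three describe the plant. The last describes the data, and it concerns coordinates that were never recorded. Other approaches avoid this difficulty by postulating that the next output is a Lipschitz function of finitely many past samples [6], or by giving probabilistic guarantees [7, 8].

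In this paper, we ask whether the first three pieces of knowledge are enough. The answer turns on the state dimension. If the outputs show that an $n$-parameter family of experiments reaches an $n$-parameter family of distinguishable states, then in $\mathbb R^n$ these states fill an open set. No unexplored state can lie next to them. In $\mathbb R^{n+1}$ there is room for such states, and excluding them is very expensive.

The closest earlier ideas come from the testing of finite automata. The test suites of Vasilevskii [9] and Chow [10] have polynomial size when the number of states is known, and grow exponentially with the number of extra states. The obstruction is the combination lock of Moore [11]. Recent extensions treat approximate output comparison [12] and automata with effects [13]. We borrow from this theory the idea of extending access words by distinguishing words, the pigeonhole argument, and the lock. For continuous states, the counting of states has to be supplemented by a topological argument, and the accumulation of errors has to be prevented. Two further results are related. Uniqueness of minimal nonlinear realizations [14] is a qualitative counterpart of our positive results, but it uses the entire input-output map. The scale $\log^2(1/\epsilon)$ is known from the metric entropy of Lipschitz fading-memory systems [15], where no state dimension is imposed, and one of our upper bounds adapts that covering argument.

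The paper makes three contributions, all for experiments with a common initial state and an input margin. First, Algorithm 1 and Theorem 1 certify a covering radius of unmeasured states from noisy data, for a plant that starts at an equilibrium. Second, Theorem 2 shows that $O(h^{-(n+m)})$ experiments validate a controllable and observable model of order $n$ against every Lipschitz plant of that order, for all times after a start-up and up to a disturbance of size $O(h)$. Third, under Assumptions 1 and 2 below, Theorem 3 gives matching bounds on the noise-free sample complexity for tight and for loose dimension bounds. These bounds hold for each individual plant. To our knowledge, neither the certificates nor this dichotomy have appeared before.

Section 2 formulates the problem. Section 3 contains the results and their proofs, Section 4 works through an example, and Section 5 concludes.

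## 2. Preliminaries and Problem Statement

### 2.1. Notations

Throughout, $|\cdot|$ is the infinity norm, and balls, diameters and Lipschitz constants refer to it. We write $a^{(i)}$ for the $i$-th entry of a vector and $a_+=\max\{a,0\}$. A *word* is a finite input sequence. Words are concatenated by juxtaposition, and $0^\ell$ is the zero word of length $\ell$. A *coordinate injection* $E:\mathbb R^n\to\mathbb R^{\ell m}$ places its argument in $n$ of the scalar entries of a word of length $\ell$ and sets the others to zero. Rounding to a grid is always toward zero.

### 2.2. Invariance of Domain

We use the Brouwer degree and Borsuk's theorem: a continuous odd map from a closed ball about $0\in\mathbb R^n$ to $\mathbb R^n$, with no zero on the boundary, has odd degree at $0$. The next lemma is the standard proof of invariance of domain [16, §4], stated so that injectivity is needed at one scale only.

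**Lemma 1.** Let $\sigma$ be a continuous map from $\{\theta\in\mathbb R^n:|\theta|\le R\}$ to $\mathbb R^n$. Suppose that $|\sigma(\theta)-\sigma(\theta')|\ge\rho>0$ whenever $|\theta-\theta'|=R$. Then the image of $\sigma$ contains the open ball of radius $\rho$ about $\sigma(0)$.

*Proof.* For $s\in[0,1]$, let
$$\Psi_s(\theta)=\sigma\Big(\frac{\theta}{1+s}\Big)-\sigma\Big(\frac{-s\theta}{1+s}\Big).$$
The two arguments differ by $\theta$, so $\Psi_s(\theta)\ne0$ for $|\theta|=R$. Since $\Psi_1$ is odd, $\Psi_0=\sigma-\sigma(0)$ has nonzero degree at $0$. The stated open ball is connected and misses the image of the boundary. Hence $\sigma$ has nonzero degree at each of its points. ∎

### 2.3. Problem Statement

Fix $\eta,L,\lambda>0$ and $b\in(0,1)$. Let $\mathcal X_d=[-\eta,\eta]^d$, $\mathcal U=[-1,1]^m$ and $\mathcal U_0=[-b,b]^m$. For $d\ge p\ge1$, let $\mathcal G_d$ be the class of systems
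$$x(t+1)=f(x(t),u(t)),\qquad y(t)=Hx(t),\qquad x(0)=x_0,\tag{1}$$
where $x_0\in\mathcal X_d$, $f:\mathcal X_d\times\mathcal U\to\mathcal X_d$ and $H=[I_p\ \ 0]$. The first $p$ components of $f$ are $L$-Lipschitz and the others are $\lambda$-Lipschitz. We name a system by its map, with its initial state understood. Padding with zeros embeds $\mathcal G_d$ in $\mathcal G_{d+1}$.

The designer knows that the plant belongs to $\mathcal G_{n_x}$, but knows neither $f$ nor $x_0$. A *run* applies a word over $\mathcal U$, starting from $x_0$, and records all outputs. Guarantees are required for *operating* words, that is, words over $\mathcal U_0$ of any length.

Let $\phi(x,w)$ be the state reached from $x$ under the word $w$. For $v\in\mathcal U^\ell$, let $Y_v(x)$ be the vector of the $\ell+1$ outputs produced from $x$ under $v$, and put $Y=Y_{0^\ell}$. A *$\gamma$-trajectory* is a sequence in $\mathcal X_d$ with $|x_{t+1}-f(x_t,u_t)|\le\gamma$. Set
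$$\Lambda=\max\{1,L,\lambda\},\qquad K=\Lambda^{2\ell+1}.$$
Over $j\le2\ell+1$ steps, states and outputs are $K$-Lipschitz functions of the starting state and the inputs. Over the same steps, a $\gamma$-trajectory departs by at most $jK\gamma$ from the exact trajectory with the same start. *Noise of level $\nu$* means that the state follows a $\nu$-trajectory and that each output is recorded with error at most $\nu$.

**Definition 1 (Exact data-driven reachable set).** Let $D$ be a finite set of noise-free runs of the plant, $w$ a word, and $u$ an input. The set $\mathcal R_D(w,u)$ consists of the outputs after $wu$ of all systems in $\mathcal G_{n_x}$ that reproduce $D$ and the plant's outputs along $w$.

A receding horizon controller that has applied $w$ has exactly this information. Every reachability algorithm that is valid on $\mathcal G_{n_x}$ must therefore return a superset of $\mathcal R_D(w,u)$.

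**Definition 2 (Sample complexity).** The number $T_{n_x}(\epsilon)$ is the least total length of a data set $D$ such that $\mathcal R_D(w,u)$ lies within distance $\epsilon$ of the true output for all operating words $wu$ with $w$ of length at least $2\ell$. It is infinite if no such $D$ exists. Here $\ell$ is the index in Assumption 1.

### 2.4. Main Assumptions

Theorem 1 uses neither of the following assumptions. The first is controllability and observability of the linearization along trajectories, a version of the condition discussed in [1, Remark 2].

**Assumption 1.** The map $f\in\mathcal G_n$ is continuously differentiable near $\mathcal X_n\times\mathcal U$. There is $\ell\ge1$ such that, for all $x\in\mathcal X_n$ and $v\in\mathcal U^\ell$,
$$\operatorname{rank}\partial_v\phi(x,v)=\operatorname{rank}\partial_xY_v(x)=n.$$

Put $b_1=(1+b)/2$. Assumption 1 yields constants $\alpha\in(0,1]$ and $R\in(0,(1-b)/2]$ with the following properties.

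- **(R1)** For all $x\in\mathcal X_n$ and $v\in\mathcal U^\ell$ with $|v|\le b_1$, there is a coordinate injection $E$ such that
$$|\phi(x,v+E\theta)-\phi(x,v+E\theta')|\ge\alpha|\theta-\theta'|\quad\text{for }|\theta|,|\theta'|\le R.$$
- **(R2)** For all $v\in\mathcal U^\ell$, we have $|Y_v(x)-Y_v(x')|\ge\alpha|x-x'|$ whenever $|x-x'|\le2KR$.
- **(R3)** In the setting of (R1), every point at distance $d<\alpha R$ from $\phi(x,v)$ equals $\phi(x,v+E\theta)$ for some $|\theta|\le d/\alpha$.

Indeed, by compactness, the matrices $\partial_xY_v$ and $(\partial_v\phi)E$, with the best $E$ at each point, have minimum gain at least $2\alpha$ for some $\alpha$. By uniform continuity, they vary by at most $\alpha$ on the convex sets in question once $R$ is small. Integration along segments gives (R1) and (R2). Lemma 1 and (R1) give (R3).

The second assumption is used only for lower bounds.

**Assumption 2.** The map $f$ takes values in the interior of $\mathcal X_n$, the Lipschitz constant of $f^{(1)}$ is less than $L$, and $\partial_uf(x,0)\ne0$ for all $x\in\mathcal X_n$.

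Neither assumption requires contraction or global observability.

## 3. Certification from Input-Output Data

### 3.1. Certifying the Covering Radius

In this subsection $n=n_x$, and $\ell$ is a design parameter with $\ell m\ge n$. Algorithm 1 labels states by the parameter $\theta$ of the word that reaches them. It checks that different labels give different responses. It then checks that every successor responds like a state whose label lies well inside the parameter set.

---

**Algorithm 1: Covering radius of the unmeasured states**

**Input:** A coordinate injection $E$; a compact convex set $Q\subseteq[-1,1]^n$ containing $0$; finite sets $Q_h\subset Q$ and $\mathcal U_h\subset\mathcal U_0$ with covering radii at most $h>0$; the noise level $\nu$; and numbers $\alpha_0,\mu\in(0,1]$ such that $e:=K(h+(2\ell+2)\nu)\le\alpha_0\mu/14$.

1. For all $\theta\in Q_h$ and $u\in\mathcal U_h$, run the words $(E\theta)0^\ell$ and $(E\theta)u0^\ell$. Store the last $\ell+1$ outputs as $\hat P(\theta)$ and $\hat P^+(\theta,u)$, respectively.
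2. Check that $|\hat P(\theta)-\hat P(\theta')|\ge\alpha_0|\theta-\theta'|-e$ for all $\theta,\theta'\in Q_h$.
3. Check that each $(\theta,u)\in Q_h\times\mathcal U_h$ admits $\theta^+\in Q_h$ such that $|\hat P^+(\theta,u)-\hat P(\theta^+)|\le e$ and the closed ball of radius $\mu$ about $\theta^+$ lies in $Q$.
4. If both checks succeed, return $\delta=e$.

---

**Theorem 1.** Let the plant belong to $\mathcal G_n$, satisfy $f(x_0,0)=x_0$, and be subject to noise of level $\nu$. Suppose that Algorithm 1 returns $\delta$. Then, along every $\nu$-trajectory from $x_0$ with operating inputs, each state-input pair is within $\delta$ of a pair visited in the experiments.

*Proof.* Define
$$\sigma(\theta)=\phi(x_0,E\theta),\qquad P(\theta)=Y(\sigma(\theta)),\qquad P^+(\theta,u)=Y(f(\sigma(\theta),u)).$$
At any argument, $P$ and $P^+$ are within $e$ of the values recorded at a nearest sample. Since $\alpha_0h\le e$, step 2 gives
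$$|P(\theta)-P(\theta')|\ge\alpha_0|\theta-\theta'|-5e\qquad\text{for all }\theta,\theta'\in Q.\tag{2}$$
By step 3, each $(\theta,u)\in Q\times\mathcal U_0$ admits $\theta^+$ whose $\mu$-ball lies in $Q$ and for which $|P^+(\theta,u)-P(\theta^+)|\le3e$.

Let $\mathcal C$ be the set of $(\theta,u)\in Q\times\mathcal U_0$ with $f(\sigma(\theta),u)\in\sigma(Q)$. It is closed because $\sigma(Q)$ is compact, and it contains $(0,0)$ because $x_0$ is an equilibrium.

Take $(\theta,u)\in\mathcal C$, say $f(\sigma(\theta),u)=\sigma(\theta')$. Then $P(\theta')=P^+(\theta,u)$, so (2) gives $|\theta'-\theta^+|\le8e/\alpha_0$. The ball of radius $\mu-8e/\alpha_0$ about $\theta'$ therefore lies in $Q$. Since $Y$ is $K$-Lipschitz, (2) and Lemma 1 show that $\sigma(Q)$ contains the open ball about $f(\sigma(\theta),u)$ of radius
$$\frac{\alpha_0\mu-13e}{K}\ge\frac eK>\nu.\tag{3}$$
Thus $\mathcal C$ is also relatively open, and by connectedness $\mathcal C=Q\times\mathcal U_0$.

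By (3), a $\nu$-trajectory with operating inputs that starts at $x_0=\sigma(0)$ never leaves $\sigma(Q)$. Finally, each pair $(\sigma(\theta),u)$ is within $Kh+\ell K\nu\le e$ of the pair visited at time $\ell$ in the experiment for a nearest sample. ∎

**Remark 1.** The algorithm of [1] asks for a covering of the whole state-input box. Theorem 1 certifies a covering of an invariant set that contains all operating trajectories. The proof uses the dimension only through Lemma 1. If the plant has fewer than $n$ states, then $\sigma(Q)$ has no interior in $\mathbb R^n$, so the checks fail.

### 3.2. Validating a Model of the Right Order

We now dispense with the equilibrium and with the single parameter set $Q$. Let $\mathcal E(M,r,h)$ be the set of words in $\mathcal U^M$ whose scalar entries lie in $r\mathbb Z$, except for at most $n+m$ entries, which lie in $h\mathbb Z$. For fixed $M$ and $r$, it has $O(h^{-(n+m)})$ elements as $h\to0$.

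**Theorem 2.** Let $f\in\mathcal G_n$ satisfy Assumption 1. There is a constant $C$ such that, for every sufficiently small $r>0$, there are $M$ and $h_0>0$ with the following property.

Let $0<h\le h_0$, and let $g\in\mathcal G_n$ have noise-free outputs within $h$ of those of $f$ along every word of $\mathcal E(M,r,h)$. Let $(\tilde x_t)_{t\ge0}$ be an $h$-trajectory of $g$ from its initial state, with operating inputs $(u_t)$. Then $f$ has a $Ch$-trajectory $(x_t)_{t\ge\ell}$ with the same inputs such that
$$|x_\ell-\phi(x_0,u_0\cdots u_{\ell-1})|\le Cr,\qquad |Hx_t-H\tilde x_t|\le Ch\quad\text{for all }t\ge\ell.$$

*Proof.* Tildes mark the objects that belong to $g$. Write $\zeta(w)=(x(w),\tilde x(w))$ for the states of $f$ and $g$ after the word $w$, and put
$$\Delta(x,\tilde x)=|Y(x)-\tilde Y(\tilde x)|,\qquad e=3Kh,\qquad\rho=\frac{\alpha^2R}{2K}.$$
Define
$$C_1=\frac{K((\ell+1)K^2+2)}{\alpha^2},\qquad C_2=\frac{K(KC_1+4)}{\alpha^2},\qquad C_3=K(C_2+1+\ell).$$
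Let $r$ be so small that
$$\big(C_3+K(C_3/\alpha+1)\big)r<\rho.\tag{4}$$
Partition $\mathcal X_n\times\mathcal X_n$ into $J$ cells of diameter at most $r$. Set $M=(J+2)\ell$ and $h_0=\alpha r/(9K^2)$. For $h\le h_0$ we then have $3Ke/\alpha\le r$ and $2e\le\alpha^2R/2$.

An *anchor* is a word with entries in $r\mathbb Z\cap[-b_1,b_1]$ and length between $\ell$ and $M-\ell-1$.

*Step 1: all states of $g$ near an anchor have been explored.* Write an anchor as $w=w^-v$, where $v$ has length $\ell$. Take $E$ from (R1) at $(x(w^-),v)$, and define
$$(\sigma(\theta),\tilde\sigma(\theta))=\zeta\big(w^-(v+E\theta)\big),\qquad|\theta|\le R.$$
For $u\in\mathcal U$, the words $w^-(v+E\theta)0^\ell$ and $w^-(v+E\theta)u0^\ell$ have at most $n+m$ entries outside $r\mathbb Z$, all within their last $2\ell+1$ inputs. Rounding these entries to $h\mathbb Z$ gives prefixes of words in $\mathcal E(M,r,h)$. It changes the outputs of each system by at most $Kh$. Hence
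$$\Delta(\sigma(\theta),\tilde\sigma(\theta))\le e,\qquad\Delta\big(f(\sigma(\theta),u),g(\tilde\sigma(\theta),u)\big)\le e.\tag{5}$$
Together with (R1) and (R2), this gives
$$|\tilde Y(\tilde\sigma(\theta))-\tilde Y(\tilde\sigma(\theta'))|\ge\alpha^2|\theta-\theta'|-2e.\tag{6}$$
Since $\tilde Y$ is $K$-Lipschitz, Lemma 1 applies to $\tilde\sigma$ with radius $\rho$. Every $\tilde x$ with $|\tilde x-\tilde x(w)|<\rho$ therefore equals $\tilde\sigma(\theta)$ for some $\theta$. We call $x^\sharp=\sigma(\theta)$ a *partner* of $\tilde x$. Using (6) with $\theta'=0$, we obtain
$$|(x^\sharp,\tilde x)-\zeta(w)|\le K|\theta|\le\min\Big\{KR,\ \frac K{\alpha^2}\big(|\tilde Y(\tilde x)-\tilde Y(\tilde x(w))|+2e\big)\Big\}.\tag{7}$$

*Step 2: long trajectories stay near anchors.* Say that an anchor $w$ *tracks* $(x,\tilde x)$ if $|x-x(w)|\le C_1r$ and $|\tilde x-\tilde x(w)|<\rho$.

Let $\zeta_s=(x_s,\tilde x_s)$, for $\ell\le s\le t$, be a pair of $r$-trajectories with common operating inputs and with $\Delta(\zeta_s)\le r$ throughout. Suppose that an anchor of length $\ell$ tracks $\zeta_\ell$. We claim that $|\zeta_t-\zeta(w)|<\rho$ for some anchor $w$.

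If $w$ tracks $\zeta_s$, then (5) at $\theta=0$ gives
$$|\tilde Y(\tilde x_s)-\tilde Y(\tilde x(w))|\le r+KC_1r+e.$$
By (7), it follows that $|\zeta_s-\zeta(w)|\le C_2r$. This improvement from $\rho$ to $C_2r$ is what prevents errors from accumulating.

Now let $\zeta_{s'}$ lie in the same cell as $\zeta_s$. Let $v=u_{s'}\cdots u_{s'+j-1}$, where $0\le j\le\ell$ and $s'+j\le t$. Every $v'\in\mathcal U^j$ within $r$ of $v$ satisfies
$$|\zeta(wv')-\zeta_{s'+j}|\le K(C_2+1)r+\ell Kr=C_3r.\tag{8}$$
Suppose that $j=\ell$. Since $C_3r<\alpha R$, property (R3) provides $E$ and $|\theta|\le C_3r/\alpha$ with $\phi(x(w),v+E\theta)=x_{s'+\ell}$. Round $v+E\theta$ to a word $\bar v$ with entries in $r\mathbb Z$. Then $|\bar v|\le b+R\le b_1$, and (8) and (4) give
$$|x(w\bar v)-x_{s'+\ell}|\le Kr\le C_1r,\qquad|\tilde x(w\bar v)-\tilde x_{s'+\ell}|\le C_3r+K(C_3/\alpha+1)r<\rho.$$
So $w\bar v$ tracks $\zeta_{s'+\ell}$, provided that it is short enough to be an anchor.

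To control the length, we erase loops. Put $s_1=\ell$. Given $s_i$, let $s_i'$ be the largest multiple of $\ell$ in $[\ell,t]$ such that $\zeta_{s_i'}$ lies in the cell of $\zeta_{s_i}$. Stop if $s_i'+\ell>t$, and otherwise put $s_{i+1}=s_i'+\ell$. The points $\zeta_{s_i}$ lie in distinct cells, so the process stops at some $i\le J$. By induction, each $\zeta_{s_i}$ is tracked by an anchor of length $i\ell$.

At the last index, append the $t-s_i'<\ell$ remaining inputs, rounded to $r\mathbb Z$. The result has length at most $(J+1)\ell-1=M-\ell-1$, so it is an anchor. Inequality (8) proves the claim.

*Step 3: construction of $(x_t)$.* Round the first $\ell$ inputs to obtain an anchor $\bar w$. Then $|\tilde x_\ell-\tilde x(\bar w)|\le(\ell+1)Kr<\rho$. Let $x_\ell$ be a partner of $\tilde x_\ell$. By (7), $\bar w$ tracks $\zeta_\ell$, and consequently
$$|x_\ell-\phi(x_0,u_0\cdots u_{\ell-1})|\le(C_1+K)r.$$
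By (5), $\Delta(\zeta_\ell)\le e$.

Suppose that $x_\ell,\dots,x_t$ form a $(3Ke/\alpha)$-trajectory with $\Delta(\zeta_s)\le2e$ throughout. Step 2 gives an anchor $w$ with $|\zeta_t-\zeta(w)|<\rho$. Let $x^\sharp$ be a partner of $\tilde x_t$ for this anchor. By (7) and (5),
$$|x^\sharp-x_t|\le KR+\rho\le2KR,\qquad|Y(x^\sharp)-Y(x_t)|\le3e.$$
Property (R2) then yields $|x^\sharp-x_t|\le3e/\alpha$. Define $x_{t+1}=f(x^\sharp,u_t)$. Then $|x_{t+1}-f(x_t,u_t)|\le3Ke/\alpha$, and (5) gives $\Delta(\zeta_{t+1})\le e+Kh\le2e$. This closes the induction.

Since $|Hx_t-H\tilde x_t|\le\Delta(\zeta_t)$, the theorem holds with $C=\max\{9K^2/\alpha,\ C_1+K\}$. ∎

**Remark 2.** In an application, $f$ is an identified model and $g$ is the plant. The constants then depend only on the model and the prior bounds. The plant need not be smooth, and it is not assumed to be controllable or observable. Noise of level $\nu$ is allowed if the recorded misfit plus $(M\Lambda^M+1)\nu$ is at most $h$. To enclose the plant's outputs for all $t\ge\ell$, one propagates the model from a box of radius $Cr$ at time $\ell$, with disturbance and output boxes of radius $Ch$. The constant in the number of experiments is very large, and we have not tried to optimize it.

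### 3.3. Sample Complexity

We can now compare a tight dimension bound with a loose one for the same plant.

**Theorem 3.** Let the plant $f\in\mathcal G_n$ satisfy Assumptions 1 and 2. As $\epsilon\to0$, with implied constants depending on the plant and the prior bounds, the following statements hold.

(a) If $n_x=n$, then $T_{n_x}(\epsilon)=\Theta(\epsilon^{-(n+m)})$.

(b) If $n_x>n$ and $\lambda<1$, then
$$\log T_{n_x}(\epsilon)=\frac{m\log^2(1/\epsilon)}{2\log(1/\lambda)}+O(\log(1/\epsilon)).$$

(c) If $n_x>n$ and $\lambda\ge1$, then $T_{n_x}(\epsilon)=\infty$ for all sufficiently small $\epsilon$.

*Proof.* Write $\xi=(x,u)$. By Assumption 2, there is $\kappa>0$ such that adding to $f^{(1)}$ a term $\kappa\psi$, where $\psi$ is 1-Lipschitz with values in $[0,1]$, respects both the state bound and the Lipschitz bound. For the lower bounds in (b) and (c), it suffices to treat $n_x=n+1$. We denote the spare state by $z$ and start it at $z(0)=0$.

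*Upper bound in (a).* Fix $r$ in Theorem 2 so small that also $Cr\le2KR$, and let $D$ consist of the runs $\mathcal E(M,r,h)$. Let $g\in\mathcal G_n$ reproduce $D$ and the plant's outputs along an operating word of length $t\ge2\ell$. Let $u_t\in\mathcal U_0$ be the next input. Apply Theorem 2 to the exact trajectory of $g$ to obtain $(x_s)$. Let $(\bar x_s)$ be the plant's trajectory, and put $d_s=|x_s-\bar x_s|$. Then $d_\ell\le2KR$.

Suppose that $d_s\le2KR$ and $s+\ell\le t$, and let $v=u_s\cdots u_{s+\ell-1}$. The outputs of $g$ at times $s,\dots,s+\ell$ equal $Y_v(\bar x_s)$, and they are within $(\ell K+1)Ch$ of $Y_v(x_s)$. By (R2), $d_s\le(\ell K+1)Ch/\alpha$. Hence $d_{s+j}\le C'h$ for $0\le j\le\ell+1$, with $C'$ independent of $s$, $h$ and $g$.

For small $h$ we have $C'h\le2KR$, so the argument can be repeated up to $s=t-\ell$. It gives $d_{t+1}\le C'h$. The next outputs of $g$ and of the plant thus differ by at most $(C+C')h$. Choose $h=\epsilon/(C+C')$.

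*Lower bound in (a).* By (R3), the states reached by operating words of length $2\ell$ contain a ball. Put $a=2\epsilon/\kappa$. The product of this ball with $\mathcal U_0$ contains $\Omega(\epsilon^{-(n+m)})$ disjoint cubes of side $(4\ell+2)a$. If $D$ has fewer transitions than there are cubes, some cube contains no state-input pair of the data.

Let $x$ be the state coordinate of the center of that cube, and let $w$ be an operating word of length $2\ell$ that reaches $x$. The cube contains $2\ell+1$ disjoint open balls of radius $a$ with centers of the form $(x,u)$. One of them, with center $(x,u^*)$, contains none of the $2\ell$ pairs visited along $w$. Add $\kappa(a-|\xi-(x,u^*)|)_+$ to $f^{(1)}$. This changes neither $D$ nor the outputs along $w$, but it changes the output after $wu^*$ by $2\epsilon$.

*Upper bound in (b).* Put $h_k=\epsilon\lambda^{-k}/(2L)$, and let $N$ be the least integer with $h_N\ge2\eta$. The *signature* of an operating word $u_0\cdots u_t$ consists of the number $q=\min\{t,N\}$ and of one cell for each lag $k=0,\dots,q$. This is the cell of the grid of mesh $h_k$ that contains the plant's pair $\xi(t-k)$.

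We first count signatures. At lag $q$, the state lies in one of at most $2^n$ cells. Given the cell at lag $k+1$, the state at lag $k$ lies in a set of diameter at most $\Lambda h_k/\lambda$, which meets at most $(\Lambda/\lambda+2)^n$ cells. Since $h_k\ge2\eta\lambda^{N-k}$, the input at lag $k$ lies in one of $O(\lambda^{-m(N-k)})$ cells. The number of signatures is therefore at most
$$2^{O(N)}\lambda^{-mN(N+1)/2}.\tag{9}$$

Next, every state reached by an operating word is also reached by a word over $\mathcal U$ of bounded length. Indeed, the states reached by operating words of length at least $\ell$ form a bounded set. Finitely many open balls of radius $\alpha R$ centered in this set cover it, and (R3) applies to each ball.

For each signature, choose a representative word and put in $D$ a run of length $N+O(1)$ whose last $q+1$ state-input pairs are those of the representative. If $q<N$, use the representative itself.

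Let $g\in\mathcal G_{n_x}$ reproduce $D$ and the plant's outputs along $u_0\cdots u_{t-1}$. Compare the state-input pairs of $g$ under $u_0\cdots u_t$ with its pairs in the data run of the same signature, and let $\delta_k$ be their distance at lag $k$. The inputs and the measured coordinates differ by at most $h_k$. At lag $q$, the unmeasured coordinates coincide if $q<N$, and differ by at most $2\eta\le h_N$ if $q=N$. At lag $k<q$, they differ by at most $\lambda\delta_{k+1}$. Downward induction gives $\delta_k\le h_k$.

The next outputs of $g$ in the two runs therefore differ by at most $\epsilon/2$. The same holds for the plant, and the two systems agree on the data run. So $D$ meets Definition 2. Since $N=\log(1/\epsilon)/\log(1/\lambda)+O(1)$, the bound follows from (9).

*Lower bound in (b).* We build a lock in which the plant's own state marks the position in a secret code, while $z$ remembers whether the code has been followed so far.

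By Assumption 2 and compactness, there are $\beta>0$ and $b'\in(0,b]$ with the following property. For each $x$, some entry of $\partial_uf$ has modulus at least $\beta$ throughout $\{x\}\times[-b',b']^m$. Put $\Gamma=1+\Lambda/\lambda$, and fix $0<a\le\min\{1,\eta\}$ such that
$$\Big(\frac\Gamma\beta+1\Big)\frac a{1-\lambda}\le\frac{b'}4.\tag{10}$$
Let $a_j=a\lambda^j$, and now let $N$ be the largest integer with $\kappa a_N>\epsilon$. Again $N=\log(1/\epsilon)/\log(1/\lambda)+O(1)$, and $N\ge2\ell$ for small $\epsilon$.

A *code* is a word $c_0\cdots c_N$ with $c_j\in2a_j\mathbb Z^m\cap[-b',b']^m$ whose plant states $x_0,\dots,x_{N+1}$ satisfy
$$|x_j-x_i|\ge\Gamma a_i\qquad\text{for all }i<j.\tag{11}$$

To count codes, suppose that $c_0,\dots,c_{j-1}$ have been chosen. Split the grid for $c_j$ into lines along which one component of $f(x_j,\cdot)$ has derivative of modulus at least $\beta$. Each line has at least $b'/(2a_j)$ points. For each $i\le j$, the condition $|f(x_j,c_j)-x_i|\ge\Gamma a_i$ excludes at most
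$$\frac{\Gamma a_i}{\beta a_j}+1\le\Big(\frac\Gamma\beta+1\Big)\frac{a_i}{a_j}$$
of them. By (10), at least $b'/(4a_j)\ge\lambda^{-j}$ points remain on each line, and there are at least $\lambda^{-j(m-1)}$ lines. Hence there are at least $\lambda^{-mN(N+1)/2}$ codes.

Given a code, put $\psi_j(\xi)=(a_j-|\xi-(x_j,c_j)|)_+$ and $B_j=\{\xi:\psi_j(\xi)>0\}$. Define a system $g$ by adding
$$\kappa\min\{z_+,\psi_N(\xi)\}\tag{12}$$
to $f^{(1)}$ and updating the spare state by
$$z\ \mapsto\ \lambda\max\Big\{\psi_0(\xi),\ \max_{1\le j<N}\min\{z,\psi_j(\xi)\}\Big\}.\tag{13}$$
The map (13) is $\lambda$-Lipschitz with values in $[0,\eta]$, so $g\in\mathcal G_{n+1}$.

Consider any run of $g$ in which (12) is nonzero at some time, and let $t$ be the first such time. Up to time $t$, the $x$-part of $g$ follows the plant. Moreover, $\xi(t)\in B_N$ and $z(t)>0$. Tracing (13) backward and using $z(0)=0$, we find $s<t$ and indices $j_s,\dots,j_t$ such that
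$$\xi(k)\in B_{j_k}\ \ (s\le k\le t),\qquad j_s=0,\qquad j_t=N,\qquad1\le j_k<N\ \ (s<k<t).$$
If $i$ and $j$ are consecutive indices in this list, then
$$|x_{i+1}-x_j|<\Lambda a_i+a_j\le\Gamma a_{\min\{i+1,j\}}.$$
By (11), this forces $j=i+1$. The lock thus has no shortcuts: $t=s+N$, and
$$|u(t-N+j)-c_j|<a_j\qquad\text{for }j=0,\dots,N.\tag{14}$$

The grid for $c_j$ has spacing $2a_j$, so each time instant of $D$ satisfies (14) for at most one code. If $D$ has fewer than $\lambda^{-mN(N+1)/2}$ transitions, some code is never matched, and its system $g$ reproduces $D$. This system also reproduces the plant's outputs along $w=c_0\cdots c_{N-1}$, because (12) vanishes before time $N$.

Along $w$, the update (13) gives $z(j)\ge a_j$ for $1\le j\le N$. The input $c_N$ then changes the next output by $\kappa a_N>\epsilon$. Therefore $T_{n_x}(\epsilon)\ge\lambda^{-mN(N+1)/2}$.

*Proof of (c).* Given a finite $D$, choose $\gamma>0$ so that $\gamma$ times the length of any run in $D$ is at most $\eta/2$. Update the spare state by the 1-Lipschitz map $z\mapsto\min\{z+\gamma,\eta\}$, and add
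$$\kappa\min\{(z-\eta/2)_+,\ (u^{(1)})_+\}$$
to $f^{(1)}$. This system reproduces $D$ and the plant's outputs along every zero word. After a long zero word, $z=\eta$. An input with $u^{(1)}=b$ then changes the next output by $\kappa\min\{\eta/2,b\}$, which does not depend on $D$. ∎

**Remark 3.** The perturbed system in the lower bound of (a) reproduces the plant's states as well as its outputs. With a tight dimension bound, measuring the whole state would therefore improve the sample complexity by at most a constant factor. All three lower bounds hold for every data set, including one designed adaptively or with full knowledge of the plant.

## 4. Illustrative Example

Let $m=p=1$, $\eta=L=1$ and $x_0=0$, and consider the plant
$$f^{(1)}(x,u)=\tfrac12x^{(2)}+\tfrac14\sin x^{(1)},\qquad f^{(2)}(x,u)=\tfrac12u.$$
It belongs to $\mathcal G_2$ for every $\lambda\ge1/2$. For $\ell=2$, we have $\partial_v\phi=\operatorname{diag}(1/4,1/2)$, and the first two rows of $\partial_xY_v$ are independent. Assumptions 1 and 2 hold.

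We first apply Algorithm 1 with $\lambda\le1$, so that $K=1$. Take $\nu=0$, $b=1/4$, $E=I_2$ and $Q=[-1,1]\times[-1/2,1/2]$. Then $\sigma(\theta)=(\theta^{(1)}/4,\theta^{(2)}/2)$. The first two entries of $P(\theta)$ are $\theta^{(1)}/4$ and $\theta^{(2)}/4+\frac14\sin(\theta^{(1)}/4)$. With $d=\theta-\theta'$, this gives
$$|P(\theta)-P(\theta')|\ge\max\Big\{\frac{|d^{(1)}|}4,\ \frac{|d^{(2)}|}4-\frac{|d^{(1)}|}{16}\Big\}\ge\frac{|d|}5.$$
The successor of $\sigma(\theta)$ has label $(\theta^{(2)}+\sin(\theta^{(1)}/4),u)$, which is at distance at least $1/4$ from the boundary of $Q$. Both checks therefore succeed with $\alpha_0=\mu=1/5$ for every $h\le1/350$. The algorithm returns $\delta=h$ without any measurement of $x^{(2)}$.

For every $b<1$, Theorem 3 gives the following sample complexities for this plant.

| Prior knowledge | $T_{n_x}(\epsilon)$ for small $\epsilon$ |
|---|---|
| $n_x=2$, any $\lambda\ge1/2$ | $\Theta(\epsilon^{-3})$ |
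| $n_x=3$, $\lambda=1/2$ | $(1/\epsilon)^{\frac12\log_2(1/\epsilon)+O(1)}$ |
| $n_x=3$, $\lambda\ge1$ | $\infty$ |

The same plant shows that the input margin cannot be dropped from Theorem 3(a). Let $b=1$ and $\lambda=3$, and define $g\in\mathcal G_2$, started at $0$, by
$$g^{(1)}=\tfrac12\min\{x^{(2)},\tfrac12\}+\tfrac14\sin x^{(1)}+\tfrac14\min\{(x^{(2)}-\tfrac34)_+,(-u)_+\},$$
$$g^{(2)}=\min\big\{1,\ \max\{\tfrac12u,\ x^{(2)}+\gamma-2(1-u)\}\big\}.$$
In a data set of total length $T$, every input equals $1$ or is at most $1-s$, for some $s\in(0,1/4]$. Choose $\gamma>0$ with $T\gamma\le s$. Along the data, $x^{(2)}(t)\le1/2+t\gamma\le3/4$ and $\min\{x^{(2)}(t+1),1/2\}=u(t)/2$, so $g$ reproduces the data. Under the constant input $1$, it also reproduces the plant's outputs while $x^{(2)}$ creeps up to $1$. The input $-1$ then changes the next output by $1/16$. Hence $T_2(\epsilon)=\infty$ for $\epsilon<1/16$.

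## 5. Conclusion

With repeatable experiments and an input margin, knowledge of the covering radius of unmeasured states can be replaced by a tight bound on the state dimension. Under Assumptions 1 and 2, input-output data then certify one-step reachable sets at the same rate as state data. One spare dimension makes the cost quasi-polynomial when the unmeasured dynamics are known to contract, and infinite otherwise. The state dimension thus plays a much larger role for Lipschitz systems than for linear ones.

Several questions remain open. Our certificates need restarts from a common state, and we do not know what a single trajectory can certify under a tight dimension bound. The constant in the number of experiments in Theorem 2 is far from practical. It would also be useful to know how bounds on higher derivatives change the three regimes of Theorem 3.

## References

[1] M. Farjadnia, A. Alanwar, M. U. B. Niazi, M. Molinari, K. H. Johansson, Robust data-driven predictive control of unknown nonlinear systems using reachability analysis, *European Journal of Control* (2023); arXiv:2211.05867.

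[2] A. Alanwar, A. Koch, F. Allgöwer, K. H. Johansson, Data-driven reachability analysis from noisy data, *IEEE Transactions on Automatic Control* 68 (2023).

[3] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor, A note on persistency of excitation, *Systems & Control Letters* 54 (2005) 325–329.

[4] M. K. Camlibel, P. Rapisarda, Beyond the fundamental lemma: from finite time series to linear system, arXiv:2405.18962.

[5] H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel, Data informativity: a new perspective on data-driven analysis and control, *IEEE Transactions on Automatic Control* 65 (2020) 4753–4768.

[6] M. Milanese, C. Novara, Set membership identification of nonlinear systems, *Automatica* 40 (2004) 957–975.

[7] Z. Zhang, P. Xie, W. Wu, Y. Huang, A. Alanwar, Transformer-enhanced data-driven output reachability with conformal coverage guarantees, arXiv:2604.02173.

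[8] G. Pantazis, M. S. Chong, Set-based state estimation for unknown dynamical systems from noisy output data with probabilistic guarantees, arXiv:2611.19716.

[9] M. P. Vasilevskii, Failure diagnosis of automata, *Cybernetics* 9 (1973) 653–665.

[10] T. S. Chow, Testing software design modeled by finite-state machines, *IEEE Transactions on Software Engineering* 4 (1978) 178–187.

[11] E. F. Moore, Gedanken-experiments on sequential machines, in: *Automata Studies*, Princeton University Press, 1956, 129–153.

[12] R. M. Hierons, M. R. Mousavi, Complete FSM testing using strong separability, arXiv:2502.04035.

[13] B. Kocsis, R. Koenders, J. Moerman, J. Rot, Complete test suites for effectful automata, arXiv:2611.26535.

[14] H. J. Sussmann, Existence and uniqueness of minimal realizations of nonlinear systems, *Mathematical Systems Theory* 10 (1977) 263–284.

[15] Y. Pan, C. Hutter, H. Bölcskei, Metric-entropy limits on the approximation of nonlinear dynamical systems, arXiv:2407.01250.

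[16] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.
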